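\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Averages Beat Union Bounds:\\ A Short Proof of Low-Rank Double-Binary Expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank adapter can be compressed by keeping only the signs of its two factors and a few scales. The expressivity theorem for LoRDBA bounds the resulting Frobenius error in terms of the residual-to-magnitude ratio of the factors. We give a proof of this theorem that takes about a page. One exponential moment controls an entry of the error, and the convexity of $s\mapsto\cosh\sqrt{s}$ passes the same estimate to the whole matrix. The only probabilistic inequality used is Markov's. The result is also stronger: the constants are explicit, the factor $\sqrt{\log(2NM/\delta)}$ improves to $\sqrt{\log(2/\delta)}$, and the rank need not grow with the dimensions $N\times M$ of the layer.
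\end{abstract}

\section{Introduction}\label{sec:intro}

LoRA adapts a frozen language model by adding a low-rank product $AB^\top$ to its weight matrices \citep{hu2022lora}. When many adapters have to be stored or exchanged, it pays to encode the factors in very few bits. LoRDBA \citep{fujisawa2026signs} uses one bit per entry, together with channel-wise scales. Its main theorem shows that this encoding is accurate when the entries of each factor cluster around two values $\pm\mu$.

The original proof bounds the \emph{largest} entry of the error matrix. It develops tail inequalities for sub-Gaussian and sub-exponential sums, splits each entry into three sums, estimates these separately, and takes a union bound over all $NM$ entries. The union bound puts $\log(NM)$ into the conclusion. It also leads to the requirement that the rank be at least of order $\log(NM)$.

The Frobenius norm, however, depends only on the \emph{average} squared entry, and an average can be handled by convexity. We therefore bound a single expectation, that of the hyperbolic cosine of the normalized error norm, and never estimate the tail of an individual entry. This gives the whole theorem from two lemmas of a few lines each. Section~\ref{sec:theory} states the result and derives the original bounds from it. Appendix~\ref{app:proof} contains the complete proof, which invokes no outside concentration result.

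\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. Logarithms are natural, and $\sign$ acts on each entry with $\sign(0)=1$. For $\zeta>0$, the sub-Gaussian condition $\|X\|_{\psi_2}\le\zeta$ means $\Ex\exp(X^2/\zeta^2)\le2$.

\paragraph{LoRDBA.}
Fix integers $N,M,r\ge1$. An adapter $\theta$ of envelope rank $\ell\ge1$ consists of two carriers $B_1\in\{\pm1\}^{N\times r}$, $B_2\in\{\pm1\}^{r\times M}$ and $\ell$ triples of scales in $\R^N\times\R^r\times\R^M$. It represents the update
\[
\Delta W(\theta)=\sum_{m=1}^{\ell}\diag(\boldsymbol\alpha^{(m)})\,B_1\diag(\boldsymbol\beta^{(m)})\,B_2\diag(\boldsymbol\gamma^{(m)}).
\]
Let $\Theta_\ell$ be the set of these adapters.

\paragraph{Factor model.}
We use the model of \citet{fujisawa2026signs} unchanged. They impose it after fixing the column scaling of the factors, a choice that plays no role in the proof.

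\begin{assumption}[Signs plus sub-Gaussian residuals]\label{asm:model}
For constants $\mu_A,\mu_B,\zeta>0$, the factors are
\[
A=\mu_A\sigma^A+\xi^A\in\R^{N\times r},\qquad B=\mu_B\sigma^B+\xi^B\in\R^{M\times r}.
\]
The entries of $\xi^A$ and $\xi^B$ are jointly independent, have mean zero, and have $\psi_2$-norm at most $\zeta$. The pair of sign matrices $(\sigma^A,\sigma^B)$ is deterministic, or random and independent of $(\xi^A,\xi^B)$.
\end{assumption}

\paragraph{Canonical reconstruction.}
The adapter $\theta^\star\in\Theta_1$ has carriers $\sigma^A$, $(\sigma^B)^\top$ and scales $(\mathbf 1_N,\mu_A\mu_B\mathbf 1_r,\mathbf 1_M)$. Thus $\Delta W(\theta^\star)=\mu_A\mu_B\,\sigma^A(\sigma^B)^\top$. Throughout,
\[
E:=AB^\top-\Delta W(\theta^\star),\qquad K:=\zeta\sqrt{\mu_A^2+\mu_B^2+\zeta^2}.
\]

\section{Theoretical Analysis}\label{sec:theory}

\noindent\textbf{Intuition.}~~Each entry of $E/K$ is a sum of $r$ independent centered terms of order one, so its hyperbolic cosine has small expectation. The hyperbolic cosine of a root mean square is at most the mean of the hyperbolic cosines. Hence $\|E\|_F/\sqrt{NM}$ obeys the same estimate as one entry, however many entries there are and however they depend on each other.

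\begin{theorem}[LoRDBA expressivity]\label{thm:main}
Let Assumption~\ref{asm:model} hold, let $\delta\in(0,1)$, and put $L:=\log(2/\delta)$.
\begin{enumerate}
\item[\textnormal{(i)}] With probability at least $1-\delta$,
\begin{equation}\label{eq:abs}
\|E\|_F\le 7K\sqrt{NM\,L\,(r+L)}.
\end{equation}
\item[\textnormal{(ii)}] Suppose also that the signs are jointly i.i.d.\ Rademacher and that $\zeta\le\max(\mu_A,\mu_B)$. With probability at least $1-\delta-8/(NM)$, we have $\Delta W(\theta^\star)\ne0$ and
\begin{equation}\label{eq:rel}
\frac{\|E\|_F}{\|\Delta W(\theta^\star)\|_F}\le\tau:=\frac{18\,\zeta}{\min(\mu_A,\mu_B)}\sqrt{L\Bigl(1+\frac Lr\Bigr)}.
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Recovering the original bounds.}
Theorem~1 of \citet{fujisawa2026signs} has the further hypothesis $\log(6NM/\delta)\le c_1r$, where $c_1>0$ is universal. This implies $L\le c_1r$, and $L\le\log(2NM/\delta)$ always holds. Eqs.~\eqref{eq:abs} and~\eqref{eq:rel} therefore give
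\begin{align*}
\|E\|_F^2&\le C\,NMr\,\zeta^2(\mu_A^2+\mu_B^2+\zeta^2)\log(2NM/\delta), & C&=49(1+c_1),\\
\frac{\|E\|_F}{\|\Delta W(\theta^\star)\|_F}&\le C'\frac{\zeta}{\min(\mu_A,\mu_B)}\sqrt{\log(2NM/\delta)}, & C'&=18\sqrt{1+c_1}.
\end{align*}
These are the original absolute and relative bounds, with the original failure probabilities, whatever the value of $c_1$. The remaining parts of the full statement, including observed signs and higher envelope rank, are proved in Corollary~\ref{cor:rest}.

\paragraph{Role of the averaging step.}
Table~\ref{tab:compare} lists what the argument replaces. Averaging also accounts for the stronger conclusion, since $\tau$ does not depend on $N$ or $M$. For a $4096\times4096$ projection the original hypothesis requires $c_1r>18$, whereas Theorem~\ref{thm:main} applies at every rank.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}\label{tab:compare}
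\smallskip
\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.45\textwidth}p{0.32\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{fujisawa2026signs}} & \textbf{This paper}\\
\midrule
Background & Moment growth, sub-Gaussian sums, sub-exponential products, Bernstein's inequality & $e^{\lambda d}\le1+\lambda d+\lambda^2e^{|d|}$ for $|\lambda|\le1$\\[3pt]
One entry & Three sums, three tail bounds, and their combination & One sum, one exponential moment\\[3pt]
Whole matrix & Selection of a tail regime, then a union bound over $NM$ entries & Convexity, then Markov's inequality\\[3pt]
Signal & Gram-matrix moments, by cases on the indices & Orthonormality of distinct products of signs\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Binary adapters.}
The model, the canonical reconstruction and the theorem are due to \citet{fujisawa2026signs}, whose proof is the only earlier one we know. Their adapter builds on double binary factorization \citep{boza2025dbf} and its multi-envelope extension \citep{ichikawa2025more}. We keep their plan of dividing an upper bound on the error by a Chebyshev lower bound on the signal. The variance in Lemma~\ref{lem:signal} is the one they compute, and the deductions in Corollary~\ref{cor:rest} are theirs. The new part is the route to the upper bound, along with a shorter evaluation of that variance. BQ-LoRA \citep{park2026bq} also binarizes both factors, and studies norms and generalization for the resulting class.

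\paragraph{Products of perturbed matrices.}
\citet{sao2026gauge} give an exact formula for the expected squared Frobenius error of a product whose factors carry independent centered noise. For dithered quantization they also record a single-run bound that involves a Hanson--Wright constant. Tail bounds for quadratic forms, such as that of \citet{hsu2012tail}, are the usual tool for norms of linear images of sub-Gaussian vectors. The proof here does not need them.

\paragraph{Exponential moments of norms.}
The individual devices we use are classical. Bounding a moment generating function through its power series is the first step of the standard proof of Bernstein's inequality; see \citet{vershynin2018high}. The hyperbolic cosine of a norm is the central quantity in the martingale inequalities of \citet{pinelis1994optimum}. There it is controlled by a supermartingale argument, while here a coordinate-wise convexity inequality suffices. Averaging dependent variables by Jensen's inequality goes back at least to the treatment of $U$-statistics by \citet{hoeffding1963}. Orthonormality of products of signs is the starting point of Fourier analysis on the cube \citep{odonnell2014}.

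\section{Conclusion}\label{sec:conclusion}

The LoRDBA expressivity theorem follows from one exponential moment, one convexity inequality and one variance identity. The logarithmic dependence on the layer size, in both the error bound and the rank condition, came from passing through the largest entry of the error and can be removed.

\paragraph{Limitations.}
We prove nothing about whether trained adapters satisfy Assumption~\ref{asm:model}. The constants are not optimized. At residual-to-magnitude ratios near $0.2$, as reported by \citet{fujisawa2026signs}, $\tau$ exceeds one, so the bound describes the scaling of the error rather than its numerical value.

\appendix

\section{Expressivity of LoRDBA: Proof of Theorem~\ref{thm:main}}\label{app:proof}

Conditioning on the signs leaves the law of the residuals unchanged. It is therefore enough to prove part~(i) for deterministic signs, and we fix them in Appendices~\ref{app:entry} and~\ref{app:frob}.

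\subsection{Exponential moment of an entry}\label{app:entry}

\begin{lemma}[Entry-wise moment bound]\label{lem:entry}
For all $i,j$ and $|\lambda|\le1$, we have $\Ex\exp(\lambda E_{ij}/K)\le\exp(6r\lambda^2)$.
\end{lemma}

\begin{proof}
Put $x_k:=\xi^A_{ik}/\zeta$ and $y_k:=\xi^B_{jk}/\zeta$, so that $\Ex e^{x_k^2}\le2$ and $\Ex e^{y_k^2}\le2$. Then
\[
\frac{E_{ij}}K=\sum_{k=1}^rD_k,\qquad
D_k:=\frac{\mu_B\sigma^B_{jk}\,x_k+\mu_A\sigma^A_{ik}\,y_k+\zeta\,x_ky_k}{\sqrt{\mu_A^2+\mu_B^2+\zeta^2}},
\]
and the $D_k$ are independent with mean zero. By Cauchy--Schwarz and AM--GM,
\[
|D_k|\le\sqrt{x_k^2+y_k^2+x_k^2y_k^2}\le\sqrt{(1+x_k^2)(1+y_k^2)}\le\frac{(1+x_k^2)+(1+y_k^2)}2 .
\]
Convexity of the exponential gives $\Ex e^{|D_k|}\le\frac12\Ex\bigl(e^{1+x_k^2}+e^{1+y_k^2}\bigr)\le2e<6$. For $|\lambda|\le1$ and real $d$, comparing power series term by term shows that $e^{\lambda d}\le1+\lambda d+\lambda^2e^{|d|}$. Hence $\Ex e^{\lambda D_k}\le1+6\lambda^2\le e^{6\lambda^2}$. Multiplying over $k$ proves the lemma.
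\end{proof}

\subsection{Frobenius bound by averaging}\label{app:frob}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $Y:=\|E\|_F/(K\sqrt{NM})$, so that $Y^2$ is the average of the numbers $(E_{ij}/K)^2$. The function $\cosh\sqrt s=\sum_{p\ge0}s^p/(2p)!$ is convex on $[0,\infty)$, because its coefficients are nonnegative. This convexity and Lemma~\ref{lem:entry}, applied at $\pm\lambda$, give for $0<\lambda\le1$
\[
\Ex\cosh(\lambda Y)\le\frac1{NM}\sum_{i,j}\Ex\cosh(\lambda E_{ij}/K)\le e^{6r\lambda^2}.
\]
Take $\lambda:=\sqrt{L/(r+L)}$ and $t:=7\sqrt{L(r+L)}$. Then $r\lambda^2\le L$ and $\lambda t=7L$, so Markov's inequality yields
\[
\Pr[Y>t]\le\frac{e^{6r\lambda^2}}{\cosh(\lambda t)}\le2e^{6L-7L}=\delta.\qedhere
\]
\end{proof}

\subsection{Signal bound by orthonormality}

\begin{lemma}[Size of the sign product]\label{lem:signal}
If the signs are jointly i.i.d.\ Rademacher, then $Z:=\|\sigma^A(\sigma^B)^\top\|_F^2$ satisfies $\Pr[Z<NMr/2]\le8/(NM)$.
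\end{lemma}

\begin{proof}
Squaring each entry gives
\[
Z-NMr=2\sum_{i,j}\sum_{k<l}\sigma^A_{ik}\sigma^A_{il}\sigma^B_{jk}\sigma^B_{jl}.
\]
Different summands involve different sets of four signs. The product of two different summands thus contains some sign exactly once and has mean zero, while each summand squares to $1$. Therefore $\Ex(Z-NMr)^2=4NM\binom r2\le2NMr^2$. By Markov's inequality, the probability in question is at most $2NMr^2/(NMr/2)^2=8/(NM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By part~(i) and Lemma~\ref{lem:signal}, with probability at least $1-\delta-8/(NM)$ both Eq.~\eqref{eq:abs} and $\|\Delta W(\theta^\star)\|_F\ge\mu_A\mu_B\sqrt{NMr/2}$ hold. The hypothesis on $\zeta$ gives $K\le\sqrt3\,\zeta\max(\mu_A,\mu_B)$. Dividing the two estimates gives Eq.~\eqref{eq:rel}, since $7\sqrt6<18$.
\end{proof}

\subsection{Observed signs and other consequences}

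\begin{corollary}[Remaining parts of the full statement]\label{cor:rest}
Under Assumption~\ref{asm:model}, the following hold.
\begin{enumerate}
\item[\textnormal{(a)}] If Eq.~\eqref{eq:rel} holds with $\tau\le1/2$, then $\|E\|_F\le2\tau\|AB^\top\|_F$.
\item[\textnormal{(b)}] The optimal error $\inf_{\theta\in\Theta_\ell}\|AB^\top-\Delta W(\theta)\|_F$ is non-increasing in $\ell$. Both this error and $\|E\|_{\mathrm{op}}$ are at most $\|E\|_F$, so they inherit every bound on it.
\item[\textnormal{(c)}] Let $\widehat\theta$ have the scales of $\theta^\star$ and the carriers $\sign(A)$, $\sign(B)^\top$. All the bounds above hold for $\widehat\theta$ in place of $\theta^\star$, at an additional failure probability of at most
\[
p_{\mathrm{flip}}:=2Nr\,e^{-\mu_A^2/\zeta^2}+2Mr\,e^{-\mu_B^2/\zeta^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The triangle inequality gives $\|AB^\top\|_F\ge(1-\tau)\|\Delta W(\theta^\star)\|_F\ge\frac12\|\Delta W(\theta^\star)\|_F$.

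(b) Appending a triple of zero scales does not change $\Delta W$, and $\theta^\star\in\Theta_1$. The operator norm never exceeds the Frobenius norm.

(c) If $\sign(A_{ik})\ne\sigma^A_{ik}$, then $|\xi^A_{ik}|\ge\mu_A$. By Markov's inequality for $\exp((\xi^A_{ik})^2/\zeta^2)$, this has probability at most $2e^{-\mu_A^2/\zeta^2}$. The same argument applies to $B$. Summing over the entries of the two factors gives $\Pr[\widehat\theta\ne\theta^\star]\le p_{\mathrm{flip}}$.
\end{proof}

\end{document}
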